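\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[small]{titlesec}
\usepackage[margin=1.2in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\bf How many states can a history summary have? Finite-sample error of Nelson--Aalen based g-computation for recurrent events under independent censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected number of recurrent events can be estimated by compressing each subject's history into one of \(J\) states and evaluating the g-computation formula by a matrix recursion. We ask how large \(J\) can be when the summary is not assumed to be correct. We consider state-specific Nelson--Aalen estimators, discrete baseline covariates, conditionally independent censoring with positivity, and fixed summaries that are updated at event times and record the number of events. For \(n\) subjects with at most \(D\) events each, and \(8\le4D\le J\le n\), the worst-case root mean squared error is of order
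\(D\{n^{-1/2}+\min(J\sqrt D/n,\sqrt{J/n})\}\), up to a factor of at most \(\sqrt{\log n}\). Uniformly in \(D\), the root-\(n\) rate is therefore lost at about \(n^{1/3}\) states, whereas \(n^{1/2}\) baseline strata can be afforded. When there are no covariates and the summary is just the number of past events, death makes a qualitative difference. Without death, the root-\(n\) rate holds with no limit on the number of states, under slightly more than a second moment. With death, it can fail once \(J\) is of larger order than \(n^{3/8}\).
\end{abstract}

\section{Introduction}

Readmissions, infections and exacerbations cluster within patients, and the events that a patient has already had are often the best predictor of those to come. An estimator of the expected number of events can use this to recover some of the information lost to censoring. In practice the history must first be compressed, for example into the number of past events and the approximate time of the latest one. The analyst then has to decide how fine the compression should be. In this work we quantify the price of a fine compression.

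The marginal estimator of \citet{cook1997} makes no use of the history, and \citet{cortese2022} improve on it by augmentation. \citet{cook2009} take the number of past events as the state of a multistate process and apply the estimator of \citet{aalen1978}. \citet{rytgaard2024} develop a general targeted maximum likelihood estimator (TMLE) in which the fitted intensities depend on the past through a partition with \(J\) cells, so that the g-computation formula becomes a product of matrices. They point out that the summary need not be a model assumption. Its size enters their procedure as the dimension of the matrices, and its effect on the statistical error is not studied.

Under independent censoring there is a good reason not to insist on a correct summary. The Aalen--Johansen estimator of occupation probabilities remains valid without the Markov property \citep{datta2001,glidden2002,overgaard2019}, and it can be written as an augmented inverse probability weighted estimator \citep{mao2026}. These results are asymptotic and keep the state space fixed. Bounds that track the number of states are available in reinforcement learning when the Markov model is correct \citep{yin2020}. The work closest to ours is that of \citet{zeng2024} on a point treatment and a baseline covariate with \(J\) levels. They show that the plug-in estimator has worst-case error of order \(n^{-1/2}+J/n\) for \(J\le n\), and that all of its bias comes from empty cells. We know of no corresponding result for states that change over time in a non-Markov fashion.

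Suppose that each subject has at most \(D\) events, and measure errors in units of \(D\). One might expect the bias to remain of order \(J/n\). One might also expect each event to contribute such a term, giving \(JD/n\). For state-specific Nelson--Aalen fits, and under the assumptions of Section \ref{sec:setting}, we show that the worst case is the geometric mean \(J\sqrt D/n\), until this reaches the ceiling \(\sqrt{J/n}\). The upper and lower bounds agree up to a factor \(\sqrt{\min(D,\log n)}\) when \(8\le4D\le J\le n\). The additional bias is not caused by empty cells. It arises because the same subjects make up the risk sets again and again, so that one chance imbalance in the sample can be amplified along the recursion.

The analysis has three ingredients. The first is an exact decomposition of the error, obtained by adding the subjects in reverse order of censoring. It rests on the self-consistency property familiar from \citet{efron1967}. The second is a bound on the total effect of deleting one subject at a time. Controlling overfitting by such stability is a standard idea \citep{bousquet2002}, and our use of a convex potential to control repeated averaging is in the spirit of \citet{braverman2014}. The third is a pair of recurrent event processes in which the amplification takes place.

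Section \ref{sec:setting} gives the assumptions and Section \ref{sec:target} the estimator. Section \ref{sec:general} states the bounds for general summaries, and Section \ref{sec:count} treats the number of past events. Section \ref{sec:decomp} explains the structure of the error. Section \ref{sec:discussion} discusses the scope of the results and what remains open. All proofs are in the Supplementary Material that follows the discussion.

\section{Setting and notation}
\label{sec:setting}

We observe \(n\) independent and identically distributed subjects on \([0,\tau]\). Each has a baseline covariate \(L\) with finitely many values, a treatment \(A\) and a censoring time \(T^c\). Fix a treatment level \(a'\). Let \(N^y\) and \(N^d\) count the recurrent events and the death that the subject would experience under \(a'\) in the absence of censoring. These processes have finitely many jumps, the jump times have continuous distributions, and no event occurs at or after death. They are observed up to the follow-up time
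\[
C=\min(T^c,\tau)\,\1\{A=a'\}.
\]

\begin{assumption}\label{ass:cens}
Given \(L\), the follow-up time \(C\) is independent of \((N^y,N^d)\), and \(P(C=\tau\mid L)\ge\eta\) for a fixed \(\eta\in(0,1/2]\).
\end{assumption}

This corresponds to the independent censoring model in Section 4.1.1 of \citet{rytgaard2024}. The intensities of \(N^y\) and \(N^d\) may depend on the whole past in any way.

A \emph{summary} is a process \(V\) of the following form. The value \(V(0)\) is a function of \(L\). At a recurrent event at time \(t\), the value changes to \(V(t)=\gamma(t,V(t-))\), where \(\gamma\) is a nonrandom measurable rule. At other times \(V\) is constant. We require that the value of \(V(t)\) determines both \(L\) and \(N^y(t)\). Examples are \((L,N^y(t))\), and this pair together with the interval of a fixed grid in which the latest event fell.

Let \(\mathcal M(J,D)\) be the set of pairs of a distribution and a summary such that Assumption \ref{ass:cens} holds, \(N^y(\tau)\le D\), and \(V\) has at most \(J\) states in total. The summary \(\min(N^y,J-1)\), for which \citet{rytgaard2024} write out their recursion, is covered when the cap is not exceeded.

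We write \(\|\cdot\|_q\) for the \(L^q\) norm of a random variable. The symbols \(\lesssim\) and \(\gtrsim\) hide positive constants that depend at most on \(\eta\).

\section{Target parameter and estimator}
\label{sec:target}

The target is the intervention-specific mean \(\psi=\EE[N^y(\tau)]\). Let \(Y_j(t)\) be the number of subjects who are alive, under follow-up and in state \(j\) just before \(t\). Let \(\Delta N^y_j(t)\) and \(\Delta N^d_j(t)\) be their numbers of events and deaths at \(t\). The Nelson--Aalen increments are \(\Delta\hat\Lambda^x_j(t)=\Delta N^x_j(t)/Y_j(t)\) for \(x=y,d\), with \(0/0=0\). The fitted number of remaining events is computed backwards from \(Z_j(\tau)=0\). It is constant between observed jump times, and at such a time
\begin{equation}\label{eq:recursion}
Z_j(t-)=\{1-\Delta\hat\Lambda^d_j(t)\}
\Big[\{1-\Delta\hat\Lambda^y_j(t)\}Z_j(t)+\Delta\hat\Lambda^y_j(t)\{1+Z_{\gamma(t,j)}(t)\}\Big].
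\end{equation}
This is the matrix recursion of \citet[Section 6.1]{rytgaard2024}, written row by row. The estimator is
\[
\hat\psi_n=\frac1n\sum_{i=1}^n Z_{V_i(0)}(0).
\]

\paragraph{Remark on the targeting step.}
Suppose that the clever weights \(w_t\) of the TMLE are computed from the true treatment and censoring mechanisms, or from any fit that uses baseline information only. Among subjects at risk with \(A=a'\), the weights and the fitted clever covariates \(h^x_t\) are then functions of \(t\) and \(V(t-)\). The two martingale terms of the efficient influence curve, summed over the sample, equal
\[
\sum_t\sum_j w_t(j)\,h^x_t(j)\,\{\Delta N^x_j(t)-Y_j(t)\Delta\hat\Lambda^x_j(t)\}=0,\qquad x=y,d.
\]
Targeting therefore changes nothing, and all results below also hold for this TMLE.

\section{Error of the estimator for general summaries}
\label{sec:general}

The bounds are expressed through
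\[
\delta_n(J,v)=\min\Big\{\frac{Jv}{n},\sqrt{\frac Jn}\Big\},
\qquad
D_n=\sqrt{D\,\min\{D,\log(n+1)\}}.
\]

\subsection{Upper bound}

\begin{thm}\label{thm:upper}
For all \(n,J,D\ge1\) and every element of \(\mathcal M(J,D)\),
\[
|\EE\hat\psi_n-\psi|\lesssim D\,\delta_n(J,D_n),
\qquad
\|\hat\psi_n-\psi\|_2\lesssim D\{n^{-1/2}+\delta_n(J,D_n)\}.
\]
\end{thm}

No Markov property, smoothness or lower bound on the state probabilities is needed. Risk sets may be small or empty.

\subsection{Lower bound}

\begin{thm}\label{thm:lower}
Let \(8\le4D\le J\le n\). There is an element of \(\mathcal M(J,D)\), with no covariates and no deaths, for which
\[
|\EE\hat\psi_n-\psi|\gtrsim D\,\delta_n(J,\sqrt D).
\]
\end{thm}

The construction places groups of about \(M\) subjects on a ring of about \(\sqrt M\) positions. Half of the subjects circulate and the others stay. The fitted Markov model cannot tell the two kinds apart, and it lets everyone drift at the average speed of the group. This average has a sampling error of order \(M^{-1/2}\). After \(M\) steps, the error has displaced the predictions by a fixed fraction of the ring. The predictions are then strongly correlated with the composition of the sample, which gives a bias of order \(D\sqrt M/n\) per group. The ring can be realized with \(O(M)\) events and states, and of the order of \(J\) groups can use it in turn. We take \(M\) of order \(\min(D,n/J)\).

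\subsection{The number of states that can be afforded}

Without censoring, \(\hat\psi_n\) is the sample mean, whose error can be of order \(Dn^{-1/2}\). In the range of Theorem \ref{thm:lower}, the two theorems therefore determine the worst-case error up to the factor \(\sqrt{\min\{D,\log(n+1)\}}\). For fixed \(D\), its exact order is \(n^{-1/2}+J/n\). For unrestricted \(D\), the threshold is lower.

\begin{corollary}\label{cor:threshold}
Let \(J_n\le n\). The quantity
\[
\sup_{D\ge1}\ \sup_{\mathcal M(J_n,D)}\ \frac{\sqrt n\,\|\hat\psi_n-\psi\|_2}{D}
\]
is bounded if \(J_n^3\log n=O(n)\), and it tends to infinity if \(J_n^3/n\to\infty\).
\end{corollary}

The first claim follows from Theorem \ref{thm:upper}, because a summary with \(J\) states allows fewer than \(J\) events. The second follows from Theorem \ref{thm:lower} with \(D=\lfloor J_n/4\rfloor\).

\section{The number of past events as summary}
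\label{sec:count}

In this section there are no covariates and \(V=N^y\). Only observed counts enter \eqref{eq:recursion}, so the estimator is well defined even if \(N^y(\tau)\) is unbounded. In the absence of death, no cap is needed.

\begin{thm}\label{thm:count}
Suppose that Assumption \ref{ass:cens} holds, that there are no covariates and no deaths, and that \(V=N^y\) and \(\psi<\infty\). Then, for every \(n\),
\[
\|\hat\psi_n-\psi\|_2\lesssim\frac1{\sqrt n}\sum_{j\ge1}\sqrt{P(N^y(\tau)\ge j)}.
\]
\end{thm}

The sum is at most \(D\) if \(N^y(\tau)\le D\), and it is finite if \(N^y(\tau)\) has a moment of some order larger than two. The reason for the result is that the predicted final count is always nondecreasing in the current count, which leaves little room for overfitting. Death removes this monotonicity, and the conclusion fails with it.

\begin{thm}\label{thm:death}
There is an absolute constant \(J_0\) such that the following holds for \(J_0\le J\le n/J_0\) and \(D=J-1\). Some element of \(\mathcal M(J,D)\) with no covariates and \(V=N^y\), in which deaths occur, satisfies
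\[
|\EE\hat\psi_n-\psi|\gtrsim D\,\delta_n(J,J^{1/3}).
\]
\end{thm}

Within this range of \(J\), the bias can thus exceed \(Dn^{-1/2}\) by an unbounded factor as soon as \(J/n^{3/8}\to\infty\). For \(J\ge n^{3/5}\), the bound matches Theorem \ref{thm:upper} up to a constant.

\section{Decomposition of the error}
\label{sec:decomp}

Throughout this section we work within one level of \(L\). Add a frozen copy of each state, to be entered at death, and let \(X(t)\) be the resulting process. It has at most \(2J\) states. For bookkeeping, a subject who dies remains under follow-up in the frozen state until time \(C\).

\subsection{The fitted chain}

Given the data, define a Markov chain, which we call the \emph{tracer}. Whenever a subject under follow-up jumps out of a state that has \(Y\) occupants under follow-up, a tracer in that state makes the same jump with probability \(1/Y\). Otherwise the tracer does not move. Almost surely, no two jumps coincide and no jump falls on a follow-up time.

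For a function \(f\) of the state with values in \([0,1]\), let \(u(t,x)\) be the expected value of \(f\) at time \(\tau\) for a tracer that is in \(x\) at time \(t\). Put
\[
\mu=\EE f(X(\tau)),\qquad \hat\mu=\frac1n\sum_{i=1}^n u(0,X_i(0)).
\]
If \(f\) is the number of events divided by \(D\), then \eqref{eq:recursion} gives \(Du(t,j)=Df(j)+Z_j(t)\). In that case \(\psi=D\mu\) and \(\hat\psi_n=D\hat\mu\).

\subsection{Adding subjects in reverse order of censoring}

Condition on the follow-up times and label the subjects so that \(C_1\ge\dots\ge C_n\). The paths \(X_i\) remain independent and identically distributed. Let \(m\) be the number of subjects with \(C_i=\tau\), and set \(C_{n+1}=0\). For \(\max(m,1)\le k\le n\), put \(s_k=C_{k+1}\) and \(u_k=u(s_k,\cdot)\). Let \(\PP_k\) be the empirical distribution of \(X_1(s_k),\dots,X_k(s_k)\), and let \(P_k\) be the distribution of \(X(s_k)\). Define
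\[
\hat\mu_k=\PP_ku_k,\qquad \Gamma_k=(\PP_k-P_k)u_k,\qquad \xi_k=u_k(X_{k+1}(s_k))-P_ku_k,
\]
the last for \(k<n\). Note that \(\hat\mu_n=\hat\mu\).

\begin{lemma}\label{lem:decomp}
For any countable state space, \(\hat\mu=n^{-1}\sum_iu(C_i,X_i(C_i))\). If \(m\ge1\), then for \(m\le k\le n\),
\begin{equation}\label{eq:decomp}
\hat\mu_k-\mu=
\underbrace{\frac1m\sum_{i\le m}\{f(X_i(\tau))-\mu\}+\sum_{l=m}^{k-1}\frac{\xi_l}{l+1}}_{\mathbb M_k}
\ -\ \sum_{l=m}^{k-1}\frac{\Gamma_l}{l+1}.
\end{equation}
The sequence \(\mathbb M_k\) is a mean zero martingale, and \(\EE\mathbb M_k^2\le(\mu+\max_l\EE\xi_l^2)/m\le2/m\).
\end{lemma}

The size of the summary thus matters only through the gaps \(\Gamma_k\). Each compares the average prediction among the subjects used for fitting with the average prediction in the population.

\subsection{Deleting one subject}

Let \(u_k^{-i}\) be the version of \(u_k\) computed without subject \(i\), and put
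\[
I_k(x)=\sum_{i\le k}|u_k(x)-u_k^{-i}(x)|.
\]

\begin{lemma}\label{lem:delete}
In \(\mathcal M(J,D)\), conditionally on follow-up times with \(m\ge1\),
\[
\|I_k(x)\|_2\lesssim\{1+\log(n/m)\}\,D_n
\qquad\text{for every state } x \text{ and } m\le k\le n.
\]
\end{lemma}

A bound of order \(D\) is elementary. The improvement to nearly \(\sqrt D\) holds because the effect of deleting a subject is controlled by how much probability that subject exchanges with others, and each exchange uses up part of a limited supply of entropy.

\section{Discussion}
\label{sec:discussion}

Under independent censoring, a wrong summary of fixed size does not cost consistency. Our results show how far this protection reaches for the Nelson--Aalen based recursion. The bias is negligible relative to \(Dn^{-1/2}\) when \(J\sqrt{D\log n}=o(\sqrt n)\), and apart from the logarithm this condition cannot be weakened in general. Checking that the risk sets are nonempty is not enough, since the ring construction does not rely on empty cells.

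The lower bounds concern the estimator, and they are not minimax bounds. With known weights, the inverse probability weighted mean is unbiased and has variance at most \(D^2/(\eta n)\), whatever \(J\) is. What Theorems \ref{thm:lower} and \ref{thm:death} exhibit is the cost of fitting and averaging the predictions on the same subjects. Solving the efficient influence curve equation does not remove this cost, which is an argument for cross-fitting when summaries are rich. The unfavourable distributions depend on \(n\), so they do not contradict the asymptotic results of \citet{rytgaard2024}. We have not treated penalized fits such as the highly adaptive lasso, summaries selected from the data, or weights that depend on the event history.

Two gaps remain. We do not know whether the factor \(\sqrt{\log n}\) in Theorem \ref{thm:upper} is needed. For the summary \(V=N^y\) in the presence of death, we have only located the threshold between \((n/\log n)^{1/3}\) and \(n^{3/8}\).

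\appendix
\section*{Supplementary Material}

\section{Proofs of Lemmas \ref{lem:decomp} and \ref{lem:delete}}

\begin{proof}[Proof of Lemma \ref{lem:decomp}]
Suppose that a subject jumps at time \(t\) from a state \(x\) with \(Y\) occupants to a state \(x'\). Then
\[
Yu(t-,x)=(Y-1)u(t,x)+u(t,x'),
\]
and \(u\) is unchanged in all other states. Hence the sum of \(u(t,X_i(t))\) over the subjects under follow-up changes only when a subject leaves follow-up. This gives the first claim. It also gives \(m\hat\mu_m=\sum_{i\le m}f(X_i(\tau))\) and
\[
(k+1)\hat\mu_{k+1}=k\hat\mu_k+u_k(X_{k+1}(s_k)).
\]
So \(\hat\mu_{k+1}-\hat\mu_k=(\xi_k-\Gamma_k)/(k+1)\), which proves \eqref{eq:decomp}. Only subjects \(1,\dots,k\) are followed after \(s_k\), so \(u_k\) is a function of their paths. Given these paths, \(\xi_k\) has mean zero. The variance bound follows from orthogonality and \(\sum_{l\ge m}(l+1)^{-2}\le1/m\).
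\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:delete}]
Start the tracer in \(x\) at time \(s_k\), with subjects \(1,\dots,k\) under follow-up. Subjects \(k,k-1,\dots,m+1\) are then removed one at a time, in this order also when follow-up times are tied. Let \(p(t)\) be the distribution of the tracer, and let \(p^{-i}(t)\) be its distribution when subject \(i\) is deleted. Since \(0\le f\le1\),
\[
|u_k(x)-u_k^{-i}(x)|\le\tfrac12|p(\tau)-p^{-i}(\tau)|_1,
\]
where \(|\cdot|_1\) is the \(\ell^1\) norm.

Divide the probability of each occupied state equally among its occupants, and call the amount \(\omega_i(t)\) held by subject \(i\) its \emph{share}. After removal, the share is zero. When a subject jumps, the probability that moves is exactly its share. The tracer makes at most \(D+1\) jumps, so
\begin{equation}\label{eq:jumps}
\sum_{\text{jumps}}(\text{share of the jumping subject before the jump})\le D+1.
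\end{equation}

\emph{Step 1: a bound of order \(D\).} Consider a jump out of a state with \(Y\) occupants. Deleting the jumping subject changes the tracer's jump probability by \(1/Y\). Deleting any one of the other \(Y-1\) occupants changes it by \(1/\{Y(Y-1)\}\). These changes sum to at most \(2/Y\). Expand the difference of the two matrix products telescopically, using the full sample before the jump and the reduced sample after it. With \eqref{eq:jumps}, this gives \(I_k(x)\le2(D+1)\). We may therefore assume that \(D\ge\nu:=\log(n+1)\).

\emph{Step 2: reduction to the variation of the shares.} Let \(e_x\) denote a unit mass at \(x\), and put \(\tilde p(t)=p(t)-\omega_i(t)e_{X_i(t)}\). In the reduced sample, \(\tilde p\) gives every other subject the same share as \(p\) does in the full sample. At each jump or removal, \(\tilde p\) is therefore multiplied by the transition matrix of the reduced sample and then changed by \(-\Delta\omega_i\,e_{X_i(t)}\). This includes the jumps of subject \(i\) and the removals, where that matrix is the identity. Stochastic matrices contract the \(\ell^1\) norm, so
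\[
|p(\tau)-p^{-i}(\tau)|_1\le\omega_i(s_k)+\sum|\Delta\omega_i|+\omega_i(\tau)
=2\Big\{\omega_i(s_k)+\sum(\Delta\omega_i)_+\Big\},
\]
where \(\omega_i(s_k)\) is the initial share. Thus \(I_k(x)\) is at most the sum of all initial shares and all increases of shares.

Call a jump into an occupied state a \emph{merger}. Shares increase in two other ways. At a removal, the removed share passes to the remaining occupants, or is left behind if there are none. At a jump into an unoccupied state, the subject picks up any probability that lies there. Let \(\omega_l^*\) be the share of subject \(l\) at its removal, and put \(\Omega=\sum_{l=m+1}^k\omega_l^*\). The initial shares and the increases of these two kinds sum to at most \(1+\Omega\).

At a merger, the shares of the jumping subject and of the occupants of its destination are averaged. If the former changes by \(d\) in absolute value, the increases sum to \(d\). Hence
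\begin{equation}\label{eq:IU}
I_k(x)\le1+\Omega+U,\qquad U=\sum_{\text{mergers}}d.
\end{equation}

\emph{Step 3: entropy.} Let \(\varphi(\omega)=\int_0^\omega\log(1+nv)\,dv\). On \([0,1]\) we have \(0\le\varphi'\le\nu\) and \(\varphi''(\omega)=1/(\omega+1/n)\). Consider the nonnegative potential \(\sum_i\varphi(\omega_i)\). Its initial value and its increases outside mergers sum to at most \(\nu(1+\Omega)\).

At a merger, expand \(\varphi\) around the new common share. The linear terms cancel and all remainders are nonnegative. Keeping only the remainder of the jumping subject, whose old share is \(\omega\), we see that the potential falls by at least \(d^2/\{2(\omega+d+1/n)\}\). There are at most \(n(D+1)\) jumps. By the Cauchy--Schwarz inequality and \eqref{eq:jumps},
\[
U^2\le2\nu(1+\Omega)\{2(D+1)+U\}.
\]
Therefore \(U\le2\nu(1+\Omega)+2\sqrt{\nu(1+\Omega)(D+1)}\). As \(D\ge\nu\), \eqref{eq:IU} gives \(I_k(x)\lesssim(1+\Omega)\sqrt{\nu D}\).

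\emph{Step 4: the removed shares.} Until subject \(l\) is removed, the construction is symmetric in subjects \(1,\dots,l\), whose shares sum to at most one. Hence \(\EE[\omega_l^*\mid\omega_{l+1}^*,\dots,\omega_k^*]\le1/l\). With \(h=\log(n/m)\ge\sum_{l=m+1}^n1/l\) and \(\omega_l^*\le1\), we get \(\EE\Omega^2\le h+h^2\). This completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

First let \(L\) be constant, and condition on follow-up times with \(m\ge\eta n/2\). Fix \(k\), write \(X_i\) for \(X_i(s_k)\), and put \(v=\max_x\|I_k(x)\|_2\). By Lemma \ref{lem:delete}, \(v\lesssim D_n\). Define
\[
S=k\Gamma_k,\qquad g_i=u_k^{-i}(X_i)-P_ku_k^{-i},\qquad
S^{-i}=\sum_{l\le k,\,l\ne i}\{u_k^{-i}(X_l)-P_ku_k^{-i}\}.
\]
Given all paths other than the \(i\)th, \(g_i\) has mean zero and \(S^{-i}\) is fixed. The remainder \(R=S-\sum_ig_i\) satisfies \(|R|\le2\sum_xI_k(x)\). Hence \(\|R\|_2\le4Jv\) and \(|\EE S|\le4Jv\).

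Next, \(S-S^{-i}=g_i+k(\PP_k-P_k)(u_k-u_k^{-i})\) and \(|g_i|\le1\). Therefore
\begin{align*}
\EE\Big[S\sum_ig_i\Big]=\sum_i\EE[(S-S^{-i})g_i]
&\le k+\sum_x\EE\big[k\,|\PP_k(x)-P_k(x)|\,I_k(x)\big]\\
&\le k+v\sqrt{2Jk}\le(\sqrt k+Jv)^2.
\end{align*}
It follows that \(\|S\|_2^2\le(\sqrt k+Jv)^2+4Jv\|S\|_2\), and so \(\|S\|_2\le\sqrt k+5Jv\). Also \(|\Gamma_k|\le|\PP_k-P_k|_1\), which gives \(\|\Gamma_k\|_2\le\sqrt{2J/k}\). Altogether,
\[
|\EE\Gamma_k|\lesssim\delta_n(J,D_n),\qquad\|\Gamma_k\|_2\lesssim n^{-1/2}+\delta_n(J,D_n).
\]
The weights \(1/(l+1)\) in \eqref{eq:decomp} sum to at most \(\log(2/\eta)\), so the same two bounds hold for \(\hat\mu-\mu\). The event \(m<\eta n/2\) has probability at most \(e^{-\eta n/8}\lesssim n^{-2}\), and \(|\hat\mu-\mu|\le1\) on it. This proves the theorem for constant \(L\).

In general, condition on \(L_1,\dots,L_n\). Let level \(\ell\) have \(n_\ell\) subjects and \(J_\ell\) states, so that \(\sum_\ell J_\ell\le J\). Then \(\hat\mu\) is the average, with weights \(n_\ell/n\), of independent level-specific estimators. For \(n_\ell\ge1\), put \(b_\ell=\delta_{n_\ell}(J_\ell,D_n)\). By the Cauchy--Schwarz inequality,
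\[
\sum_\ell\frac{n_\ell}{n}\,b_\ell\le\delta_n(J,D_n).
\]
Up to a constant, this bounds the conditional bias of \(\hat\mu\) relative to \(n^{-1}\sum_i\EE[f(X_i(\tau))\mid L_i]\). The conditional variance is at most a constant times
\[
\sum_\ell\Big(\frac{n_\ell}{n}\Big)^2\Big(\frac1{n_\ell}+b_\ell^2\Big)\le\frac1n+\delta_n(J,D_n)^2.
\]
Finally, \(n^{-1}\sum_i\EE[f(X_i(\tau))\mid L_i]\) has mean \(\mu\) and variance at most \(1/n\). \qed

\section{Proof of Theorem \ref{thm:count}}

Fix \(j\ge1\) and take \(f(x)=\1\{x\ge j\}\), so that \(\mu=P(N^y(\tau)\ge j)\). Summing \(\hat\mu\) and \(\mu\) over \(j\) gives \(\hat\psi_n\) and \(\psi\). It is therefore enough to prove that \(\|\hat\mu-\mu\|_2\lesssim\sqrt{\mu/n}\).

We have \(\hat\mu=0\) unless some subject reaches \(j\). So, given any follow-up times, \(\EE(\hat\mu-\mu)^2\le2n\mu\). The event \(m<\eta n/2\) thus contributes at most \(2n\mu e^{-\eta n/8}\lesssim\mu/n\). From now on, condition on follow-up times with \(m\ge\eta n/2\).

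\emph{Step 1: monotonicity.} Each backward step replaces one value \(u(t,x)\) by a convex combination of \(u(t,x)\) and \(u(t,x+1)\). Hence \(u_k\) is nondecreasing. It is a mixture, with total weight at most one, of indicators of the tails \(H=\{x,x+1,\dots\}\). For \(0<\eps\le1/2\), let
\[
\Theta_\eps=\sup_H\big\{|\PP_k(H)-P_k(H)|-\eps P_k(H)\big\}\ge0.
\]
Then \(|\Gamma_k|\le\eps P_ku_k+\Theta_\eps\). Since \(P_ku_k\le\hat\mu_k+|\Gamma_k|\),
\begin{equation}\label{eq:relative}
|\Gamma_k|\le2\eps\hat\mu_k+2\Theta_\eps.
\end{equation}

Let \(Q(w)\) be the supremum of \(|\PP_k(H)-P_k(H)|\) over tails with \(P_k(H)\le w\). The tails are nested, so symmetrization and the inequalities of L\'evy and Rosenthal give \(\|Q(w)\|_6\lesssim\sqrt{w/k}\) for \(w\ge1/k\). Put \(w_r=2^r/(\eps^2k)\). Using \((a-b)_+\le a^3/b^2\) for \(a\ge0\) and \(b>0\), we get
\[
\Theta_\eps\le Q(w_0)+\sum_{r\ge1}\frac{Q(w_r)^3}{(\eps w_{r-1})^2},
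\qquad\text{and hence}\qquad
\|\Theta_\eps\|_2\lesssim\frac1{\eps k}.
\]

\emph{Step 2: rare counts.} Let \(E_k\) be the event that \(N_i^y(\tau)\ge j\) for some \(i\le k\). Outside \(E_k\), we have \(u_k=f\) and \(|\Gamma_k|\le\mu\). Together with \eqref{eq:relative}, this gives
\begin{equation}\label{eq:rare}
|\Gamma_k|\le\hat\mu_k+2\Theta_{1/2}\1_{E_k}+\mu.
\end{equation}
Replacing one path by an independent copy changes \(\Theta_{1/2}\) by at most \(1/k\). A union bound therefore gives, for \(q=1,2\),
\[
\EE[\Theta_{1/2}^q\1_{E_k}]\le k\mu\,\EE(\Theta_{1/2}+1/k)^q\lesssim\mu k^{1-q}.
\]

\emph{Step 3: conclusion.} By Step 2, \(\EE|\Gamma_k|\le\EE\hat\mu_k+O(\mu)\). Take expectations in \eqref{eq:decomp} and apply the discrete Gronwall inequality to obtain \(\EE\hat\mu_k\lesssim\mu\). Then \(\EE\xi_k^2\le\EE P_ku_k\lesssim\mu\), and Lemma \ref{lem:decomp} gives \(\|\mathbb M_k\|_2\lesssim\sqrt{\mu/n}\). Moreover,
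\[
\|\Gamma_k\|_2\le\|\hat\mu_k-\mu\|_2+O(\sqrt{\mu/k}).
\]
For \(k\mu\le1\) this follows from \eqref{eq:rare}. For \(k\mu>1\) it follows from \eqref{eq:relative} with \(\eps=1/(2\sqrt{k\mu})\). Taking norms in \eqref{eq:decomp} and applying Gronwall's inequality again completes the proof. \qed

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:death}}

\subsection{A common reduction}

There are no covariates, and \(C\) equals \(\tau/2\) or \(\tau\) with probability \(1/2\) each. Spreading the censoring over an event-free interval around \(\tau/2\) would give the same estimator.

All jumps take place in disjoint, nonrandom time slots. In each slot, some occupants of one state jump to one other state, at independent uniform times. Whether a subject jumps is determined by its own latent variables, so the subjects are independent and identically distributed. If \(F\) of the \(Y\) occupants under follow-up leave during a slot, a telescoping product shows that a tracer in that state leaves with probability \(F/Y\).

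There are \(G\) groups, each of probability \(2M/(n-1)\), where \(M\le(n-1)/(2G)\). Subjects outside the groups have no events. Each member of a group has a label \(z\in\{0,1\}\), with \(P(z=1)=\alpha\in[1/4,1/2]\). At time \(\tau/2\), the members occupy \(2G\) \emph{entry states}, one for each group and label. The groups then pass one after another through the same sequence of steps, without meeting before their final states. A member ends with \(d_0+d_1\chi\) events, where \(\chi\in\{0,1\}\) and \(d_1=D-d_0\ge D/2\).

For one group, let \(K\) be the number of uncensored members, and let \(\hat\alpha\) be the fraction of them with \(z=1\). Let \(\Delta\) be the probability that the tracer ends with \(D\) events when it starts in the entry state of label 1, minus the same probability for label 0. Set \(\Delta=0\) if a label is missing among the \(K\) members. We will use the following consequence of the rule \(F/Y\): a tracer that starts in the state of a uniformly chosen uncensored member is, at every later time, distributed as the state of such a member.

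\begin{lemma}\label{lem:reduction}
Suppose that \(\EE[(\hat\alpha-\alpha)\Delta\mid K]\) has constant sign and absolute value at least \(c/\sqrt M\) for \(M/2\le K\le2M\). If \(M\) exceeds a constant depending only on \(c\), then \(|\EE\hat\psi_n-\psi|\gtrsim cDG\sqrt M/n\).
\end{lemma}

\begin{proof}
By Lemma \ref{lem:decomp}, \(\hat\psi_n=Dn^{-1}\sum_iu(C_i,X_i(C_i))\). Uncensored subjects and subjects outside the groups contribute their true counts. A given subject is a censored member of a given group with probability \(M/(n-1)\). Condition on this event. Then \(K\) is binomial with mean \(M\), and the subject's label is independent of the other subjects.

Let \(u^{(0)}\) and \(u^{(1)}\) be the values of \(u(\tau/2,\cdot)\) in the two entry states. Averaged over its label, the subject contributes \(D\{\alpha u^{(1)}+(1-\alpha)u^{(0)}\}\). When both labels are present, this equals
\[
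D\{\hat\alpha u^{(1)}+(1-\hat\alpha)u^{(0)}\}-d_1(\hat\alpha-\alpha)\Delta.
\]
The first term is the average final count of the \(K\) members, and this average is unbiased for the group mean given \(K\ge1\). The probability that a label is missing or that \(K\notin[M/2,2M]\) is \(O(e^{-M/8})\). Summing over the groups,
\[
\EE\hat\psi_n-\psi=-\frac{GM}{n-1}\Big\{d_1\EE\big[(\hat\alpha-\alpha)\Delta\,\1\{M/2\le K\le2M\}\big]+O(De^{-M/8})\Big\}.\qedhere
\]
\end{proof}

In both constructions we condition on \(K\in[M/2,2M]\), and sums and averages run over the uncensored members of one group. We first choose a large absolute constant \(B\), and then require \(M\ge M_0(B)\). Until \(B\) has been fixed, implied constants do not depend on it.

\subsection{Proof of Theorem \ref{thm:lower}}

Take \(G=\lfloor J/4\rfloor\) and \(M=\min\{D/8,(n-1)/(2G)\}\). Then \(G\sqrt M/n\) is of order \(\delta_n(J,\sqrt D)\). The summary has an initial state, \(2G\) entry states with count one, and a \emph{main} and a \emph{side} state for each count \(2,\dots,D\). This makes \(2G+2D-1\le J\) states. The time of the first event selects the entry state. The time of each later event selects whether the next state is main or side. The side states are used only for transit, so that subjects can be sent to any higher main state without meeting anyone on the way.

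If \(M<M_0\), it is enough to obtain a bias of order \(DJ/n\). Give each entry state probability \(1/n\), and send all its occupants to count \(D\) after time \(\tau/2\). A censored subject whose entry state has no uncensored occupant is predicted to have one event. All other predictions are exact. The bias is \(-(G/n)(D-1)\{1-1/(2n)\}^{n-1}\), as required. From now on let \(M\ge M_0\).

\emph{Step 1: the ring.} Let \(q\in[B\sqrt M,2B\sqrt M]\) be even, let \(T\in[M,2M]\) be a multiple of \(2q\), and put \(\theta=2\pi/q\). Each member has a uniform position \(x\in\{0,\dots,q-1\}\) and an independent uniform sign \(\sigma\). Members with \(\sigma=1\) are \emph{movers}, and the others are \emph{stayers}. Given \((x,\sigma)\), the variables \(z\) and \(\chi\) are independent, with
\[
P(z=1\mid x,\sigma)=\tfrac12+\tfrac14(\sigma+\cos\theta x),\qquad
P(\chi=1\mid x,\sigma)=\tfrac12+\tfrac12\sin\theta x.
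\]
Thus \(\alpha=1/2\).

Send each member to the main state with count \(x+2\), and identify position with the count minus two, modulo \(q\). The group now occupies a window of \(q\) consecutive main states. In one \emph{round}, every mover advances to the next main state, starting from the top of the window. The stayers at the bottom of the window are then sent \(q\) counts upwards through the side states. The window has moved up by one. In terms of positions, the movers have advanced by one and the stayers have not moved.

After \(T\) rounds, every member is back in its original position. Finally, send the members with \(\chi=0\) to the main state with count \(d_0=T+q+2\le D/2\), and the others to the main state with count \(D\).

\emph{Step 2: displacement of the tracer.} Let \(R_a\) and \(F_a\) be the numbers of stayers and movers with initial position \(a\), extended periodically to \(a\in\mathbb Z\). Start the tracer at the position \(a_0\) of a uniformly chosen member. Let \(a_t\in\mathbb Z\) be \(a_0\) plus the number of its advances in the first \(t\) rounds. Put \(b_t=a_t-t\) and \(S=a_T-a_0\). In round \(t+1\), the tracer advances with probability \(F_{b_t}/(F_{b_t}+R_{a_t})\). Consider
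\begin{equation}\label{eq:W}
W=\sum_{a_0\le a<a_T}R_a-\sum_{b_T<b\le b_0}F_b.
\end{equation}
Round \(t+1\) adds \(R_{a_t}\) to this sum if the tracer advances, and \(-F_{b_t}\) otherwise. So \(W\) is the final value of a mean zero martingale whose increments have conditional variances \(R_{a_t}F_{b_t}\).

Condition on the signs, and let \(\bar\sigma\) be their average. The tracer is always distributed as the position of a uniformly chosen member. Hence \(\EE[S\mid\sigma]=T(1+\bar\sigma)/2\), and \(R_{a_t}+F_{b_t}\) is distributed as \(1+\mathrm{Bin}(K-1,1/q)\). The latter fact gives \(\EE[W^2\mid\sigma]\lesssim T(K/q)^2\).

Replacing \(R_a\) and \(F_b\) in \eqref{eq:W} by their averages \(\bar R\) and \(\bar F\) over a period turns \(W\) into \((K/q)(S-\EE[S\mid\sigma])\). The error is at most the sum of \(|R_a-\bar R|+|F_a-\bar F|\) over one period, which has conditional \(L^2\) norm at most \(2\sqrt{qK}\). Thus \(\mathrm{Var}(S\mid\sigma)\lesssim T+q^3/K\lesssim M\). With \(S'=S-T/2\),
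\[
\EE[S'\mid\sigma]=T\bar\sigma/2,\qquad\EE[S'^2\mid\sigma]\lesssim M+M^2\bar\sigma^2.
\]
Now \(\sin\theta S=\sin\theta S'\) and \(|\sin s-s|\le s^2/2\). Also \(\EE\bar\sigma^2=1/K\) and \(\EE|\bar\sigma|^3\lesssim M^{-3/2}\). Therefore
\begin{equation}\label{eq:signal}
\EE[\bar\sigma\sin\theta S]\ge\frac{\theta T}{2K}-O(\theta^2\sqrt M)\ge\frac\theta8,
\end{equation}
where the last step holds for large \(B\) because \(\theta\sqrt M\le2\pi/B\).

\emph{Step 3: correlation with the labels.} Let \((1+v_i)/2\) be the probability that a tracer started at position \(x_i\) ends with \(D\) events. This does not depend on the labels. Put
\[
\beta=\frac1K\sum_i(2z_i-1)=2(\hat\alpha-\alpha),\qquad Q=\frac1K\sum_i(2z_i-1)v_i.
\]
If \(\bar v_1\) and \(\bar v_0\) are the averages of \(v_i\) within the two labels, then \(\Delta=(\bar v_1-\bar v_0)/2\) and \(Q=\Delta+\beta(\bar v_1+\bar v_0)/2\). So \(|Q-\Delta|\le|\beta|\), which also holds when a label is missing. Write \(\kappa_i=\cos\theta x_i\). Using \(\EE\beta^2=1/K\) and integrating out the labels, we get
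\[
\EE[\beta\Delta]=\frac14\,\EE\Big[(\bar\sigma+\bar\kappa)\,\frac1K\sum_i(\sigma_i+\kappa_i)v_i\Big]+O(1/M).
\]

Members in the same position have the same \(v_i\). Hence \(|\sum_i\sigma_iv_i|\le\sum_{a=0}^{q-1}|F_a-R_a|\), which has \(L^2\) norm at most \(\sqrt{qK}\). The terms \(\sigma_iv_i\) therefore contribute \(O(\sqrt q/M)\).

Integrating out the \(\chi_i\) turns \(K^{-1}\sum_i\kappa_iv_i\) into the expectation of \(\cos(\theta a_0)\sin(\theta a_0+\theta S)\) over the tracer. A common rotation of all positions preserves the joint distribution and leaves \(S\) and \(\bar\sigma\) unchanged. Rotation by \(q/2\) changes the sign of the term containing \(\bar\kappa\), so this term has mean zero. In the term containing \(\bar\sigma\), averaging over all rotations replaces the trigonometric product by \(\frac12\sin\theta S\). By \eqref{eq:signal},
\[
\EE[\beta\Delta]=\tfrac18\EE[\bar\sigma\sin\theta S]+O(\sqrt q/M)\gtrsim\frac1{B\sqrt M}
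\]
for \(M\ge M_0(B)\). Lemma \ref{lem:reduction} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:death}}

Take \(G=\lfloor D/8\rfloor\) and \(M=\min\{(D/48)^{2/3},(n-1)/(2G)\}\). For \(J_0\) large, we have \(M\ge M_0\), and \(G\sqrt M/n\) is of order \(\delta_n(J,J^{1/3})\). Let \(\alpha=1/2-B/\sqrt M\) and \(q=\lceil M\rceil\), and let \(r\in[\sqrt M/B,2\sqrt M/B]\) be even. We refer to the members of a group with label \(z\) as class \(z\).

\emph{Step 1: crossings.} The entry states of group \(g\) are the counts \(2g-1\) for class 1 and \(2g\) for class 0. The groups are processed in decreasing order of \(g\). Each is first moved through vacated states to the counts \(2G-1\) and \(2G\), upper class first.

Suppose that the two classes are at counts \(j\) and \(j+1\). A \emph{crossing} reverses their order as follows. Spread the upper class, the stayers, over the counts \(j+q+1,\dots,j+2q\). Then spread the lower class, the movers, over \(j+1,\dots,j+q\). Destinations are independent and uniform, are drawn afresh for each crossing, and are filled from the top. In each of \(2q\) rounds, every mover then advances by one count, starting from the top. Finally, collect the movers at \(j+3q\), and then the stayers at \(j+3q-1\).

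After \(r\) crossings, class 1 is again the lower class, at a count \(d_0\le2G+3qr\le D/2\). Its members die, and class 0 proceeds to count \(D\). Thus \(\chi=1-z\).

\emph{Step 2: one crossing.} Condition on the class sizes \(K_0\) and \(K_1\), and suppose that \(d=K_0-K_1\ge\sqrt M\) and \(K_1\ge1\). Let \(\varrho/K_1\) be the probability, averaged over the destinations, that a tracer which begins a crossing with class 1 also ends it with class 1. We claim that
\begin{equation}\label{eq:retained}
\varrho\lesssim M/d.
\end{equation}

Let \(R_a\) and \(F_a\) be the numbers of stayers and movers at count \(a\) after the spreading, with no periodic extension. Define \(W\) by \eqref{eq:W} with \(T=2q\). Each \(R_a\) and each \(F_b\) occurs at most once as an increment. Given the destinations, and from any occupied starting state, we therefore have
\[
\EE W^2\le\Sigma:=\sum_a(R_a^2+F_a^2).
\]
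Since \(\Sigma\) is the sum over members of the number of occupants of their own state, and \(K\le2q\), we have \(\|\Sigma\|_2\lesssim M\).

For a member \(i\) of class 1, let \(n_i\) be the number of members of that class that are placed strictly nearer to class 0. Suppose that the tracer starts in the state of member \(i\) and ends with class 1. If class 1 consists of the movers, the first sum in \eqref{eq:W} equals \(K_0\) and the second is at most \(K_1-n_i\). If it consists of the stayers, the two sums exchange roles. In both cases \(|W|\ge d+n_i\). Chebyshev's inequality gives
\[
\varrho\le\EE\Big[\Sigma\sum_{i\text{ in class }1}(d+n_i)^{-2}\Big].
\]
A state holding \(F\) members of class 1, all with \(n_i=s\), contributes
\[
\frac F{(d+s)^2}\le\frac1{d+s}-\frac1{d+s+F}+\frac{F^2}{d^3}
\]
to the inner sum. By telescoping, that sum is at most \(1/d+\Sigma/d^3\). As \(d^2\ge M\), this proves \eqref{eq:retained}.

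\emph{Step 3: all crossings.} Given nonzero class sizes, the crossings are independent. Each acts on the class of the tracer by a \(2\times2\) stochastic matrix that preserves the proportions \((K_0/K,K_1/K)\). For the \(l\)th crossing, the averaged probabilities of ending in class 1 are therefore \(\varrho_l/K_1\) from class 1 and \((K_1-\varrho_l)/K_0\) from class 0. The differences between these two probabilities multiply under composition. Since \(r\) is even and \(\chi=1-z\),
\[
\Pi:=-\EE[\Delta\mid K_0,K_1]=\prod_{l=1}^r\Big(\frac{K_1}{K_0}-\frac{\varrho_lK}{K_0K_1}\Big),
\]
and each factor has absolute value at most one. If a class is empty, \(\Pi=0\).

Let \(\zeta=\sqrt M(\hat\alpha-\alpha)\). Then \(\EE\zeta=0\), \(\EE\zeta^2\ge3/32\) and \(\EE\zeta^4\lesssim1\). On the event \(|\zeta|\le B/2\), we have \(d\ge B\sqrt M/2\), and both class sizes are of order \(M\). There, \eqref{eq:retained} gives
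\[
|\Pi-g(\zeta)|\lesssim\frac r{B\sqrt M}\lesssim\frac1{B^2},
\qquad\text{where}\qquad
g(\zeta)=\Big(\frac{\alpha+\zeta/\sqrt M}{1-\alpha-\zeta/\sqrt M}\Big)^r.
\]
On the interval \([-B/2,B/2]\), the choice of \(r\) gives \(1\lesssim g\le1\), and \(g'\ge4rg/\sqrt M\ge c/B\) for an absolute constant \(c>0\). Consequently
\begin{align*}
\EE[\zeta\Pi]&=\EE[\zeta\{\Pi-g(0)\}]\\
&\ge\frac cB\,\EE[\zeta^2\1\{|\zeta|\le B/2\}]-O(B^{-2})-2\,\EE[|\zeta|\1\{|\zeta|>B/2\}].
\end{align*}
By the fourth moment bound, the right side is \(\gtrsim1/B\) for large \(B\). Hence \(-\EE[(\hat\alpha-\alpha)\Delta\mid K]\gtrsim1/(B\sqrt M)\), and Lemma \ref{lem:reduction} completes the proof. \qed

\end{document}
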